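# The Pareto Front of Parameter and Data Efficiency for Preconditioned Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers for language model pretraining can be compared through a scaling law with shared exponents, in which each optimizer multiplies the model size by $\rho_N$ and the data by $\rho_D$. Fitted values usually satisfy $\rho_N<1<\rho_D$. We ask which pairs $(\rho_N,\rho_D)$ are possible, and study this question for preconditioned gradient descent on a quadratic with Gaussian features and eigenvalues $i^{-\alpha}$. We prove that 1) a preconditioner described by $m$ numbers per parameter satisfies $\rho_D\le(Cm/\rho_N)^\alpha$, which is sharp up to the constant $C$ and explains why exponents are shared. Further, 2) the Pareto front depends on structure. As $\rho_N\to0$, it is bounded for one-sided preconditioners, asymptotic to $\big(\tfrac{2(\alpha+1)}{\alpha^2}\log\tfrac1{\rho_N}\big)^\alpha$ for diagonal ones, and of order $\rho_N^{-\alpha}$ for those of Shampoo or SOAP type. Finally, 3) when the law is required to hold exactly, the diagonal and Kronecker fronts cross, and only the SOAP structure among these four gains data efficiency without losing parameter efficiency.

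## 1 Introduction

Large pretraining runs are planned with scaling laws, which predict the loss from the parameter count $N$ and the token count $D$ (Hoffmann et al., 2022). Volkova et al. (2026) brought the optimizer into this description through the shared law

$$
L=\frac{A}{(\rho_N N)^{a}}+\frac{B}{(\rho_D D)^{b}}+E. \tag{1}
$$

Only the parameter efficiency $\rho_N$ and the data efficiency $\rho_D$ depend on the optimizer. In other words, each optimizer performs as a reference optimizer would with $\rho_NN$ parameters and $\rho_DD$ tokens.

Seven of the eight pairs they fit for Muon, Scion, Shampoo and SOAP have $\rho_N<1<\rho_D$, and they suggest comparing optimizers on a Pareto front. Their theory does not produce such a front. In their truncated quadratic model, the approximation error is the same for all optimizers, and the optimizer enters through an exponent. It is therefore unclear why faster training should cost parameters, or how much speed a given cost can buy.

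**Contribution.** We identify a mechanism for this trade-off and compute the resulting fronts. The step size is limited by a few sharp directions. A structured preconditioner can damp them by down-weighting the parameters that load on them, and it then trains a smaller model faster. The exchange rate depends on the structure (Table 1).

Our contributions are the following:

- We derive a condition on the spectrum of the preconditioner that is necessary for given efficiencies. The rescaling can be exact only if this spectrum is that of a scaled projection.
- We bound $\rho_N^\alpha\rho_D$ in terms of memory, and deduce that preconditioners with linear memory cannot improve on the exponents of gradient descent.
- We determine the order of the front for four structures, with the sharp constant in the diagonal case. Kronecker factors beat diagonal scaling exponentially, although the problem has no Kronecker structure.
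- We characterize all pairs that diagonal preconditioners realize exactly, and show that near $\rho_N=1$ they beat Kronecker factors.

**Table 1.** Best data efficiency relative to gradient descent. The last two columns require the law to hold exactly.

| Structure | Modeled on | Front as $\rho_N\to0$ | $\rho_N=0.95$ | $\rho_N=1$ |
|---|---|---|---|---|
| One-sided | Muon | $\Theta(1)$ | $\le1.192$ | $1$ |
| Diagonal | AdamW | $\sim\big(\frac{2(\alpha+1)}{\alpha^2}\log\frac1{\rho_N}\big)^\alpha$ | $\approx1.318$ | $1$ |
| Kronecker | Shampoo | $\Theta(\rho_N^{-\alpha})$ | $\le1.192$ | $1$ |
| Rotated diagonal | SOAP | $\Theta(\rho_N^{-\alpha})$ | $\ge2^\alpha$ | $\ge2^\alpha$ |

## 2 Background and Related Work

**Solvable scaling laws.** We use the power-law random features model (Maloney et al., 2022; Bordelon et al., 2024; Lin et al., 2024; Paquette et al., 2024). The gradient descent baseline and the use of resolvents to analyze it come from this literature. We need a resolvent limit that also holds for preconditioners chosen after seeing the features.

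**Optimizers and exponents.** Stationary momentum methods change only constants (Yarotsky and Velikanov, 2025), whereas scheduled momentum and sign updates can change exponents (Ferbach et al., 2025; Kim et al., 2026). Ramani and Jain (2026) measure changed exponents for preconditioned methods, most strongly for full matrices. Lee et al. (2026) find a common optimal data exponent across optimizers in a single-layer model. These works do not optimize over a preconditioner structure or determine a trade-off between $\rho_N$ and $\rho_D$.

**Limits of preconditioning.** Damping leading eigendirections to allow a larger step is the idea of EigenPro (Ma and Belkin, 2017), and our constructions use it. Optimal diagonal preconditioning has been studied through the condition number (Qu et al., 2022).

The closest lower bound is due to Wan and Fang (2026). They determine the rank needed by identity-plus-low-rank preconditioners in momentum SGD, with a consequence for memory in bits. Their setting includes noise and momentum, but model size is not one of the resources being traded. Our memory bound covers every structure of a given metric entropy and quantifies the dependence on $\rho_N$.

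## 3 Problem Setup

**Model.** Fix $\alpha>1$ and $1-\alpha<\beta<1$, so that the spectral dimension $\omega=1+(\beta-1)/\alpha$ lies in $(0,1)$. Let $\Lambda=\operatorname{diag}(i^{-\alpha})_{i\ge1}$. For each width $d$, let $G$ have independent rows $g_1,g_2,\ldots\sim\mathcal N(0,I_d/d)$, and put $Z=\Lambda^{1/2}G$. The loss of $w\in\mathbb R^d$ is

$$
L(w)=L^*+\tfrac12\|Zw-y\|^2,\qquad y_i=\pm\, i^{-(\alpha+\beta)/2},
$$

with independent uniform signs. This is the power-law quadratic of Volkova et al., restricted to $d$ random features instead of $d$ eigenvectors. As in their analysis, the width $d$ plays the role of $N$ and the step count $k$ that of $D$.

**Training.** We start at $w_0=0$ and iterate $w_k=w_{k-1}-P\nabla L(w_{k-1})$. The preconditioner $P\succeq0$ includes the step size. It may depend arbitrarily on $G$, but not on the signs of the target.

With $K=ZPZ^\top$, twice the excess loss averaged over the signs is

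$$
\mathcal L_P(d,k)=\sum_{i\ge1}i^{-\alpha-\beta}\big[(I-K)^{2k}\big]_{ii}.
$$

We call $P$ *stable* if $\|K\|\le1$, which is the step-size normalization of Volkova et al.

The reference optimizer is gradient descent (GD), with $P=I/\|Z\|^2$. It satisfies

$$
\mathcal L_{\rm GD}(d,k)\asymp d^{-\alpha\omega}+k^{-\omega}. \tag{2}
$$

The AdamW exponents $0.49$ and $0.38$ fitted by Volkova et al. correspond to $\omega=0.38$ and $\alpha\approx1.3$, inside our range.

**Definition 3.1 (Efficiencies).** For a stable sequence $P=(P_d)$ and constants $\rho_N,\rho_D>0$, consider the ratio

$$
\mathcal L_P(d,k)\,\big/\,\mathcal L_{\rm GD}(\lfloor\rho_Nd\rfloor,\lfloor\rho_Dk\rfloor)
$$

as $d,k\to\infty$ at arbitrary relative rates. We say that $P$ *attains* $(\rho_N,\rho_D)$ if the upper limit is at most $1$. It *follows the law* with these factors if the ratio tends to $1$ for every admissible $\beta$.

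The *front* $\rho_D^\star(\rho_N)$ of a family of preconditioners is the supremum of those $\rho_D$ for which, almost surely, some stable sequence in the family attains $(\rho_N,\rho_D)$.

**Preconditioners.** For $d=n^2$, view $w$ as an $n\times n$ matrix, on which $P_L\otimes P_R$ acts by $w\mapsto P_LwP_R$. We consider four families:

- *one-sided*, $P_L\otimes I$;
- *diagonal*;
- *Kronecker*, $P_L\otimes P_R$;
- *SOAP*, $(U\otimes V)\Delta(U\otimes V)^\top$ with $U,V$ orthogonal and $\Delta$ diagonal.

The last family contains the other three.

**Definition 3.2 (Size).** Let $S(P)=(P(I+P)^{-1})^{1/2}$. A family $\mathcal F=(\mathcal F_d)$, closed under positive scaling, has *size* $m\ge1$ if the following holds for all large $d$ and all $\varepsilon\in(0,1]$. The set $S(\mathcal F_d)$ is covered by at most $(2/\varepsilon)^{md}$ sets of operator-norm diameter at most $\varepsilon$.

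Size measures the stored numbers per parameter. For SOAP, $S(P)$ is a Lipschitz function of $U$, $V$ and $S(\Delta)$, each lying in the unit ball of a $d$-dimensional normed space. By the volume bound for coverings, all four families have size bounded by an absolute constant.

## 4 When Does an Optimizer Rescale the Loss?

A *limit spectrum* of $(P_d)$ is a subsequential weak limit $\mu$ of its eigenvalue distributions on the compact space $[0,\infty]$. For $s>0$ define

$$
\chi_\mu(s)=\int\frac{sp}{1+sp}\,d\mu(p),
$$

where the integrand equals $1$ at $p=\infty$.

**Theorem 4.1 (Spectral condition).** Let $\mathcal F$ have finite size. Almost surely, the following hold for every stable sequence $P$ in $\mathcal F$ and each of its limit spectra $\mu$.

(a) If $P$ attains $(\rho_N,\rho_D)$, then $\rho_N\le1$ and

$$
\frac1{\chi_\mu(s)}\le\frac1{\rho_N}+\frac1{s\rho_D}\qquad\text{for all }s>0. \tag{3}
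$$

(b) If $P$ follows the law with these factors, then

$$
\mu=(1-\rho_N)\,\delta_0+\rho_N\,\delta_{\rho_D/\rho_N}.
$$

All proofs are in Appendix A. Lemma A.2 there gives a converse to (b) for nondegenerate projections chosen using finitely many rows of $G$.

**Discussion.** Under the exact law, $\rho_N$ is the fraction of parameter directions being trained and $\rho_D$ is the mean of $\mu$. Other spectra also incur a cost. Suppose $\mu$ has finite first and second moments $m_1,m_2$. Expanding (3) at $s=0$ gives $\rho_D\le m_1$, and $\rho_D=m_1$ forces $\rho_N\le m_1^2/m_2$.

## 5 The Pareto Front

### 5.1 Memory and Shared Exponents

**Theorem 5.1 (Memory bound).** There are absolute constants $c,C>0$ such that every family of size $m$ satisfies

$$
\rho_D^\star(\rho_N)\le(Cm/\rho_N)^\alpha,\qquad 0<\rho_N\le1.
$$

For every $m\ge1$ and $\rho_N\in(0,1]$, some family of size $m$ has $\rho_D^\star(\rho_N)\ge(cm/\rho_N)^\alpha$.

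**Corollary 5.2 (Shared exponents).** Let $\mathcal F$ have finite size. Almost surely, if a stable sequence in $\mathcal F$ satisfies $\mathcal L_P(d,k)=O(d^{-a}+k^{-b})$ with $a\ge\alpha\omega$ and $b\ge\omega$, then $a=\alpha\omega$ and $b=\omega$.

**Discussion.** In (1), an optimizer divides the product of the coefficients $A$ and $B$ by $\rho_N^a\rho_D^b$. With the exponents of (2), Theorem 5.1 bounds this gain by $(Cm)^a$. Beyond that point, one coefficient can fall only if the other rises.

### 5.2 Fronts of the Four Structures

**Theorem 5.3 (Pareto fronts).** Let $0<\rho_N\le1$.

(a) For one-sided preconditioners, $1\le\rho_D^\star(\rho_N)\le4^{\alpha+1}$.

(b) For diagonal preconditioners, as $\rho_N\to0$,

$$
\rho_D^\star(\rho_N)\sim\Big(\frac{2(\alpha+1)}{\alpha^2}\log\frac1{\rho_N}\Big)^{\alpha}.
$$

(c) For both Kronecker and SOAP preconditioners, with an absolute constant $C$,

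$$
(4\rho_N)^{-\alpha}\le\rho_D^\star(\rho_N)\le(C/\rho_N)^\alpha.
$$

All lower bounds are realized by preconditioners that follow the law.

**Discussion.** Damping $r$ sharp directions gives a speedup of order $r^\alpha$. A diagonal preconditioner must use features that are small in all $r$ directions, and these form an exponentially small fraction. Two Kronecker factors can keep a fraction $1/(4r)$ of the model, which is optimal up to a constant among all families of bounded size.

The Hessian is rotation invariant in distribution, so this advantage does not come from a Kronecker structure in the problem. At fixed $ND$, the compute multiplier is $\rho_N\rho_D$, if the cost of preconditioning is ignored. It is bounded on the diagonal front and unbounded on the Kronecker front.

### 5.3 The Exact Law Near $\rho_N=1$

Fitted parameter efficiencies are close to $1$, and here the ranking changes. Let $z_1,z_2,\ldots$ be independent standard normal variables with density $\phi$. Let $\mathcal A$ be the set of positive pairs $(\rho_N,\rho_D)$ for which some measurable $f(z)\in[0,1]$ satisfies

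$$
\mathbb Ef=\rho_N,\qquad \mathbb E[z_i^2f]\le i^\alpha\rho_N/\rho_D\quad\text{whenever }i^\alpha<\rho_D. \tag{4}
$$

This set is closed under decreasing either coordinate.

**Theorem 5.4 (Exact law).** Each of the following holds almost surely.

(a) Some stable diagonal sequence follows the law with factors $(\rho_N,\rho_D)$ if and only if this pair lies in $\mathcal A$. For $1<\rho_D\le2^\alpha$, the condition is that $\rho_N<1$ and

$$
\frac1{\rho_D}\ge1-\frac{2h\phi(h)}{\rho_N},\qquad\text{where }\ \mathbb P(|z_1|\le h)=\rho_N.
$$

(b) If a stable Kronecker sequence follows the law with $\rho_N>49/64$, then

$$
\rho_D\le\frac{\rho_N}{8\sqrt{\rho_N}-7}.
$$

(c) For each $\rho_N\in(0,1]$, some stable SOAP sequence follows the law with factors $(\rho_N,2^\alpha)$.

**Discussion.** At $\rho_N=1-\varepsilon$, the best diagonal gain is $\rho_D-1\sim2\varepsilon\log(1/\varepsilon)$, while the Kronecker gain is at most $3\varepsilon+O(\varepsilon^2)$. Together with Theorem 5.3, this shows that the two exact fronts cross. SOAP can rotate the sharpest direction onto $\sqrt d$ coordinates, so damping it costs a vanishing fraction of the model.

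### 5.4 Time-Varying Preconditioners

For the two convex families, the orders in Theorem 5.3 persist when the preconditioner changes during training.

**Proposition 5.5 (Schedules).** Allow a different stable preconditioner at each step, depending arbitrarily on $G$ and on the horizon. Almost surely, attaining $(\rho_N,\rho_D)$ with $\rho_N\le1$ requires $\rho_D\le C\log^\alpha(2/\rho_N)$ in the diagonal family and $\rho_D\le C$ in the one-sided family. Here $C$ depends only on $\alpha$ and $\beta$.

## 6 Conclusion

We asked which efficiency factors can occur in a scaling law with shared exponents. In the random features model, limited memory protects the exponents, and stability creates a trade-off between the two factors. The structure of the preconditioner determines whether the front is bounded, polylogarithmic or polynomial.

These fronts describe the best that each structure can do, and we do not claim that practical update rules reach them. The model omits gradient noise, momentum, feature learning and dependence of the preconditioner on the target. Its reference is GD rather than AdamW, so Table 1 is not a numerical prediction for language models. The sharp constants of the Kronecker and SOAP fronts remain open.

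## A Deferred Proofs

### A.1 Standard Tools

We use four known results.

**(T1)** The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(T2)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\ell^2)}$.

**(T3)** For standard Gaussian $z$ and symmetric $Q$, with probability at least $1-2e^{-x}$,

$$
|z^\top Qz-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|x),
$$

where $C$ is absolute (Rudelson and Vershynin, 2013).

**(T4)** Let $G'$ be $d'\times d$ with independent $\mathcal N(0,1/d)$ entries and $d'\asymp d$. Let $\Sigma,Q\succeq0$ be deterministic with bounded norms, and let $\Theta$ be deterministic with bounded trace norm. Then

$$
\mathbb E\operatorname{tr}\Theta\big[(I+\Sigma^{1/2}G'QG'^\top\Sigma^{1/2})^{-1}-(I+\tau\Sigma)^{-1}\big]\to0,
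$$

where $\tau,s\ge0$ solve

$$
s=\tfrac1d\operatorname{tr}\Sigma(I+\tau\Sigma)^{-1},\qquad\tau=\tfrac1d\operatorname{tr}Q(I+sQ)^{-1}.
$$

This follows from Theorem 1 of Rubio and Mestre (2011) and bounded convergence, after diagonalizing $Q$ by rotation invariance.

The failure probabilities below are summable in $d$. By Borel–Cantelli, the estimates hold almost surely for all large $d$, however the different widths are coupled.

Subscripts on $Z$ select rows. Apply (T1) to the first $4d$ rows of $G$, and to the first $2^l$ rows for each $l$. Summing over dyadic blocks and using $\alpha>1$ gives

$$
Z_{\le4d}^\top Z_{\le4d}\succeq c\,d^{-\alpha}I,\qquad\|Z_{>j}\|^2\le Cj^{-\alpha}(1+j/d)\quad\text{for all }j\ge1. \tag{5}
$$

For $d=n^2$, write $G_i$ for $g_i$ viewed as an $n\times n$ matrix. Then $\|G_i\|_F\to1$ and $n\|G_i\|^2\le4+o(1)$ for each fixed $i$.

### A.2 A Uniform Resolvent Limit

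Define $R(T)=(I+TK)^{-1}$ and

$$
\mathcal E(T)=\sum_ii^{-\alpha-\beta}R_{ii}(T),\qquad c_\alpha=\int_0^\infty\frac{dx}{1+x^\alpha},\qquad c_\omega=\int_0^\infty\frac{x^{-\beta}\,dx}{1+x^\alpha}=\frac{\pi}{\alpha\sin\pi\omega}.
$$

For $\mu\ne\delta_0$ and $t>0$, let $\tau=\tau_\mu(t)$ solve

$$
c_\alpha\tau^{1/\alpha}=\chi_\mu(s),\qquad s=t\,c_\alpha\tau^{1/\alpha-1}. \tag{6}
$$

There is exactly one positive solution, because $c_\alpha\tau^{1/\alpha}$ increases from $0$ to $\infty$ while $\chi_\mu(s)$ is positive and nonincreasing in $\tau$. We set $\tau_{\delta_0}=0$.

**Lemma A.1.** Let $\mathcal F$ have finite size. Almost surely, along every subsequence on which matrices $P_d\in\mathcal F_d$ have limit spectrum $\mu$,

$$
\frac1d\sum_i\varphi(i/d)\,R_{ii}(td^\alpha)\to\int_0^\infty\varphi(x)\frac{x^\alpha}{x^\alpha+\tau_\mu(t)}\,dx
$$

for all $t>0$ and all continuous $\varphi$ with compact support in $(0,\infty)$.

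*Proof.* The family is closed under scaling, so we may take $t=1$. Since $0\le R_{ii}\le1$, a countable dense set of functions $\varphi$ suffices. Fix one, and an integer $M\ge4$ such that $\varphi$ is supported in $(1/M,M)$.

*Truncation.* Let $\tilde Z=d^{\alpha/2}Z$ have rows $\tilde z_i$. Then

$$
1-R_{ii}=\tilde z_i^\top(P^{-1}+\tilde Z^\top\tilde Z)^{-1}\tilde z_i,
$$

with singular $P$ handled by continuity. Replace $P$ by $P_M=P(I+P/M)^{-1}$ and delete the rows $i>Md$. By (5), the matrix being inverted changes by at most $1/M+CM^{1-\alpha}$ in norm, and both versions are at least $cI$. Hence each $R_{ii}$ with $i\le Md$ changes by $O(1/M+M^{1-\alpha})$, uniformly in $P$.

Next delete the rows $i\le d/M$. The remaining block of $R$ changes by a matrix of rank at most $d/M$ and norm at most $1$. Our average therefore changes by at most $\|\varphi\|_\infty/M$.

Let $G'$ consist of the remaining rows of $G$, and let $\Sigma=\operatorname{diag}((d/i)^\alpha)$ on those rows. We are left with

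$$
\Phi(G',P)=\frac1d\sum_i\varphi(i/d)\big[(I+XX^\top)^{-1}\big]_{ii},\qquad X=\sqrt M\,\Sigma^{1/2}G'S(P/M).
$$

*Uniformity.* The map $X\mapsto(I+XX^\top)^{-1}$ is $1$-Lipschitz in Frobenius norm. Thus $\Phi$ is $(C_M/d)$-Lipschitz in the standard Gaussian matrix $\sqrt d\,G'$. By (T2), for fixed $P$, a deviation of $\varepsilon$ has probability at most $2e^{-c_M\varepsilon^2d^2}$.

Also, $\Phi$ is $C_M\|G'\|$-Lipschitz in $S(P/M)$ for the operator norm, and an $\varepsilon$-net of $S(\mathcal F_d)$ has only $e^{O(d)}$ points. A union bound and (T1) give, almost surely,

$$
\sup_{P\in\mathcal F_d}|\Phi(G',P)-\mathbb E\Phi(\cdot,P)|\to0.
$$

*The limit.* The expectation is taken with $P$ held fixed, so (T4) applies to any sequence. It replaces the $i$th diagonal entry by $x^\alpha/(x^\alpha+\tau)$ at $x=i/d$, where $\tau$ is the zero of

$$
\tau s(\tau)-\tfrac1d\operatorname{tr}\big[s(\tau)P_M(I+s(\tau)P_M)^{-1}\big],\qquad s(\tau)=\frac1d\sum_{d/M<i\le Md}\frac1{(i/d)^\alpha+\tau}.
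$$

This expression is strictly increasing in $\tau$. As $d\to\infty$ and then $M\to\infty$, it converges for each $\tau>0$ to the strictly increasing function $c_\alpha\tau^{1/\alpha}-\chi_\mu(c_\alpha\tau^{1/\alpha-1})$. Its zero therefore converges to $\tau_\mu(1)$. ∎

Since $\alpha\omega=\alpha+\beta-1$, the lemma implies

$$
\liminf d^{\alpha\omega}\mathcal E(td^\alpha)\ge\int_0^\infty\frac{x^{-\beta}\,dx}{x^\alpha+\tau_\mu(t)}=c_\omega\tau_\mu(t)^{-\omega}. \tag{7}
$$

The indices $i>Md$ contribute $O(M^{-\alpha\omega})$ to the left side. Thus $d^{\alpha\omega}\mathcal E(td^\alpha)$ converges to the right side of (7) whenever

$$
\lim_{x\to0}\limsup_{d}\ d^{\alpha\omega}\sum_{i\le xd}i^{-\alpha-\beta}R_{ii}(td^\alpha)=0. \tag{8}
$$

### A.3 Scaled Projections Follow the Law

**Lemma A.2.** Fix an integer $r\ge0$, $\rho_N\in(0,1]$ and $0<\rho_D\le(r+1)^\alpha$. Let $\Pi$ be an orthogonal projection in a family of finite size, with $(\Pi,g_1,\ldots,g_r)$ independent of the other rows. Suppose that, almost surely:

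- $\operatorname{rank}(\Pi)/d\to\rho_N$;
- every limit point $W^0$ of $\frac{\rho_D}{\rho_N}(g_i^\top\Pi g_j)_{i,j\le r}$ satisfies $0\prec W^0\preceq\operatorname{diag}(1^\alpha,\ldots,r^\alpha)$.

Then, almost surely, some $P=(1+o(1))\frac{\rho_D}{\rho_N}\Pi$ is stable and follows the law with factors $(\rho_N,\rho_D)$.

*Proof.* Let $P$ be any multiple of this form.

*Stability.* Put $W=(g_i^\top Pg_j)_{i,j\le\delta d}$. Let $\bar W$ be the direct sum of its leading $r\times r$ block and $\rho_DI$. Conditionally on $\Pi,g_1,\ldots,g_r$, apply (T1) to the lower diagonal block and to the $r$ Gaussian columns of the off-diagonal block. This gives $\|W-\bar W\|\le C\sqrt\delta$ for small $\delta$ and large $d$.

Since $\bar W\succeq cI$, for every $\eta>0$ we can choose $\delta$ such that

$$
(1-\eta)\bar W\preceq W\preceq(1+\eta)\bar W.
$$

Let $\Lambda_1$ be the corresponding block of $\Lambda$. By (5) and the hypotheses,

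$$
\|K\|\le(1+\eta)\|\Lambda_1^{1/2}\bar W\Lambda_1^{1/2}\|+o(1)\le1+\eta+o(1).
$$

As $\eta$ is arbitrary, division by $\max(1,\|K\|)=1+o(1)$ makes $P$ stable. GD is covered by the case $r=0$, $\Pi=I$, $\rho_D=1$, because also $\|Z\|\ge\|g_1\|\to1$.

*Resolvents.* Split $\sqrt T\,ZP^{1/2}$ into its first $\lfloor\delta d\rfloor$ rows $X_1$ and the remaining rows $X_2$. By the Schur complement formula, the leading block of $R(T)$ is

$$
\big(I+X_1(I+X_2^\top X_2)^{-1}X_1^\top\big)^{-1}.
$$

We have $\|X_2\|^2\le C_\delta Td^{-\alpha}$ by (5), and $R_{ii}\ge(1+TK_{ii})^{-1}$ by Jensen's inequality. Hence, for $i\le\delta d$,

$$
\frac1{1+(1+\eta)Ti^{-\alpha}\bar W_{ii}}\le R_{ii}(T)\le\Big[\Big(I+\frac{(1-\eta)T}{1+C_\delta Td^{-\alpha}}\Lambda_1^{1/2}\bar W\Lambda_1^{1/2}\Big)^{-1}\Big]_{ii}. \tag{9}
$$

Suppose $1\ll T\ll d^\alpha$. The indices $i\le r$ contribute $O(1/T)$ to $\mathcal E(T)$, and the indices $i>\delta d$ contribute $O(d^{-\alpha\omega})$. Both terms are $o(T^{-\omega})$. A Riemann sum in (9), followed by $\eta\to0$, gives

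$$
\mathcal E(T)\sim c_\omega(\rho_DT)^{-\omega}. \tag{10}
$$

For $T=td^\alpha$, (9) gives $R_{ii}\le C(i/d)^\alpha$ for $i\le\delta d$. This proves (8), since $\beta<1$. The limit spectrum of $P$ has $\chi_\mu=\chi_*$, where

$$
\chi_*(s)=\Big(\frac1{\rho_N}+\frac1{s\rho_D}\Big)^{-1}.
$$

Substituting in (6), we obtain

$$
d^{\alpha\omega}\mathcal E(td^\alpha)\to c_\omega\tau_*(t)^{-\omega},\qquad\frac{c_\alpha\tau_*^{1/\alpha}}{\rho_N}+\frac{\tau_*}{t\rho_D}=1. \tag{11}
$$

If $\tau_1$ denotes the solution for GD, then $\tau_*(t)=\rho_N^\alpha\,\tau_1(t\rho_D/\rho_N^\alpha)$.

*From resolvents to losses.* For a scale $T\to\infty$, define a measure $\nu_T$ on $[0,T]$ by

$$
\int f\,d\nu_T=T^\omega\sum_ii^{-\alpha-\beta}[f(TK)]_{ii}.
$$

For $T\ll d^\alpha$ and for $T=d^\alpha$, (10) and (11) show that $\int(1+t\xi)^{-1}d\nu_T(\xi)$ converges for every $t>0$. The limit $\Psi(t)$ satisfies $t\Psi(t)\to0$ as $t\to0$.

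The integrals of $(1+\xi)/(1+t\xi)$ determine a finite measure on $[0,\infty]$, since their derivatives at $t=1$ give the moments of $\xi/(1+\xi)$. Hence $\nu_T/(1+\xi)$ converges weakly. The limit has no mass at infinity because $t\Psi(t)\to0$, and we write it as $\nu/(1+\xi)$.

If $k/T\to\kappa\in(0,\infty)$, then $(1+\xi)(1-\xi/T)_+^{2k}$ converges uniformly to $(1+\xi)e^{-2\kappa\xi}$. Consequently

$$
T^\omega\mathcal L_P(d,k)\to\int e^{-2\kappa\xi}\,d\nu(\xi).
$$

**Phase 1: $k/d^\alpha\to0$.** Take $T=k$. By (10), $d\nu=\alpha^{-1}\rho_D^{-\omega}\xi^{\omega-1}d\xi$, so

$$
\mathcal L_P(d,k)\sim\alpha^{-1}\Gamma(\omega)\,(2\rho_Dk)^{-\omega}. \tag{12}
$$

**Phase 2: $k/d^\alpha\to\kappa\in(0,\infty]$.** Take $T=d^\alpha$. Let $\nu^{\rm GD}$ be the limit measure for GD, and put $F(\kappa)=\int e^{-2\kappa\xi}d\nu^{\rm GD}$. For finite $\kappa$, the scaling relation after (11) gives

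$$
\mathcal L_P(d,k)\sim(\rho_Nd)^{-\alpha\omega}F(\kappa\rho_D/\rho_N^\alpha). \tag{13}
$$

By (5), the nonzero eigenvalues of $TK$ are bounded away from zero. So $\nu_T(\{0\})\to\nu(\{0\})$, and the rest of the integral vanishes when $k/T\to\infty$. Thus (13) also holds at $\kappa=\infty$, with $F(\infty)=c_\omega c_\alpha^{\alpha\omega}>0$.

In both phases these are the asymptotics of GD at $(\rho_Nd,\rho_Dk)$. Every sequence $d,k\to\infty$ has a subsequence in one of the phases, and the almost sure events used do not depend on $\beta$. This proves the lemma, and also (2). ∎

### A.4 Proof of Theorem 4.1

Let $\pi_k=T^k/(1+T)^{k+1}$. For $\lambda\in[0,1]$,

$$
\sum_{k\ge0}\pi_k(1-\lambda)^{2k}=\frac1{1+T\lambda(2-\lambda)},
$$

which differs from $(1+2T\lambda)^{-1}$ by at most $1/(2T)$. Every stable $P$ therefore satisfies

$$
\mathcal E(2T)=\sum_{k\ge0}\pi_k\mathcal L_P(d,k)+O(1/T). \tag{14}
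$$

Take $2T=td^\alpha$. The error, and any fixed number of terms of the sum, are $o(d^{-\alpha\omega})$. By (2), (13) and dominated convergence, which applies because $\omega<1$,

$$
d^{\alpha\omega}\sum_k\pi_k\,\mathcal L_{\rm GD}(\lfloor\rho_Nd\rfloor,\lfloor\rho_Dk\rfloor)\to\rho_N^{-\alpha\omega}\int_0^\infty e^{-x}F\Big(\frac{tx\rho_D}{2\rho_N^\alpha}\Big)dx=c_\omega\tau_*(t)^{-\omega}.
$$

Here $\tau_*$ and $\chi_*$ are defined by the formulas above for any $\rho_N>0$.

**(a)** If $P$ attains the pair, this limit bounds $\limsup d^{\alpha\omega}\mathcal E(td^\alpha)$. By (7), $\tau_\mu(t)\ge\tau_*(t)$. The corresponding values of $s$ in (6) satisfy $s_\mu\le s_*$, so

$$
\chi_\mu(s_*)\ge\chi_\mu(s_\mu)=c_\alpha\tau_\mu^{1/\alpha}\ge c_\alpha\tau_*^{1/\alpha}=\chi_*(s_*).
$$

Every $s_*>0$ occurs, since the first equation of (6) determines $\tau_*$ from $s_*$, and the second then determines $t$. This proves (3). Letting $s\to\infty$ gives $\rho_N\le1$.

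**(b)** If $P$ follows the law, (14) gives $d^{\alpha\omega}\mathcal E(td^\alpha)\to c_\omega\tau_*(t)^{-\omega}$ for every admissible $\beta$. Using this at some $\beta'\in(\beta,1)$, we get

$$
\sum_{i\le xd}i^{-\alpha-\beta}R_{ii}\le(xd)^{\beta'-\beta}\sum_ii^{-\alpha-\beta'}R_{ii}\le Cx^{\beta'-\beta}d^{-\alpha\omega}.
$$

Thus (8) holds, so $\tau_\mu=\tau_*$ and $\chi_\mu=\chi_*$. The function $\chi_\mu$ determines $\mu$ by uniqueness of the Stieltjes transform. ∎

### A.5 Constraints from Stability

Stability implies $K_{ii}\le1$, that is,

$$
g_i^\top Pg_i\le i^\alpha\qquad\text{for all }i. \tag{15}
$$

**Lemma A.3.** Almost surely, the following hold for every stable sequence with limit spectrum $\mu\ne\delta_0$ and every $s>0$. Put $u=\chi_\mu(s)$ and $v=u/s$.

(a) In a given family of size $m$, $v\le(Cm/u)^\alpha$ with $C$ absolute.

(b) In the one-sided family, $v\le4^{\alpha+1}$.

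(c) In the diagonal family, $(u,v)\in\mathcal A$.

*Proof.* **(a)** We use a simple case of chaining for quadratic forms (cf. Krahmer et al., 2014). Fix an integer $r$ and a rational $q>0$. For $S\in S(\mathcal F_d)$ with $\|S\|_F^2\le qd$, let

$$
Y(S)=\sum_{i\le r}\|Sg_i\|^2-\frac rd\|S\|_F^2.
$$

Choose $2^{-l}$-nets within this set, each with at most $2^{(l+1)md}$ points. Let $S_l$ approximate $S$ in the $l$th net, and put $S_0=0$.

The increment $Y(S_l)-Y(S_{l-1})$ is a centered Gaussian quadratic form with matrix $d^{-1}I_r\otimes(S_l^2-S_{l-1}^2)$. This matrix has Frobenius norm at most $6\cdot2^{-l}\sqrt{rq/d}$ and operator norm at most $6\cdot2^{-l}/d$. There are at most $e^{3lmd}$ increments at level $l$. Applying (T3) with $x=4lmd$ and summing over $l$ gives

$$
\sup_S|Y(S)|\le C(\sqrt{rqm}+m)
$$

with probability $1-O(e^{-d})$. Almost surely, this holds eventually for each $r$ and $q$.

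Now take $S=S(sP)$ and $q\in(u,2u)$. We have $\|S\|_F^2/d\to u$ and $S^2\preceq sP$, so (15) yields

$$
ru-C(\sqrt{2rum}+m)\le sr^{\alpha+1}.
$$

For $r=\lceil C'm/u\rceil$ with a large absolute $C'$, the left side is at least $ru/2$. Hence $v\le2r^\alpha$.

**(b)** By (T1), $\sum_{i\le4}G_iG_i^\top\succeq(1-o(1))I/n$. For $P=P_L\otimes I$, (15) gives

$$
4^{\alpha+1}\ge\sum_{i\le4}\operatorname{tr}(P_LG_iG_i^\top)\ge(1-o(1))\frac{\operatorname{tr}P}d\ge v-o(1).
$$

**(c)** Write $P=\operatorname{diag}(p_j)$ and $q_j=sp_j/(1+sp_j)$. Let $r=\#\{i:i^\alpha<v\}$ and $z^{(j)}=\sqrt d\,(g_{1j},\ldots,g_{rj})$. The empirical measure of the $z^{(j)}$ converges to the standard Gaussian measure $\gamma$, almost surely for all $r$.

The measures $d^{-1}\sum_jq_j\delta_{z^{(j)}}$ are dominated by these empirical measures. A subsequence therefore converges to $f\gamma$, with $0\le f\le1$ and $\mathbb Ef=u$. By lower semicontinuity, $q_j\le sp_j$ and (15),

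$$
\mathbb E[z_i^2f]\le si^\alpha=i^\alpha u/v.
$$

This is (4). ∎

Suppose $P$ attains $(\rho_N,\rho_D)$, and let $\theta\in(0,1)$. Taking $s=\theta\rho_N/((1-\theta)\rho_D)$ in (3) gives

$$
u\ge\theta\rho_N,\qquad v\ge(1-\theta)\rho_D. \tag{16}
$$

### A.6 Proofs of the Fronts

**A damping projection.** Let $\mathcal V$ be a subspace of at most half the ambient dimension, and let $\varepsilon\in(0,1]$. Let the columns of $U_0$ be an orthonormal basis of $\mathcal V$, and let $U_1$ have equally many orthonormal columns in $\mathcal V^\perp$. Put $U=\sqrt{1-\varepsilon}\,U_0+\sqrt\varepsilon\,U_1$. Then $\Pi_{\mathcal V,\varepsilon}=I-UU^\top$ is a projection of corank $\dim\mathcal V$, and

$$
x^\top\Pi_{\mathcal V,\varepsilon}\,x'=\varepsilon\,x^\top x'\qquad\text{for }x,x'\in\mathcal V. \tag{17}
$$

**Proof of Theorem 5.1.** The upper bound follows from Lemma A.3(a) and (16) with $\theta=1/2$.

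For the lower bound, let $r=\lfloor cm/\rho_N\rfloor$ and $\rho_D=(r+1)^\alpha$. Consider all multiples of projections of corank $r$ within the span of the first $\lfloor\rho_Nd\rfloor$ coordinates. The volume bound gives covering numbers at most $(C/\varepsilon)^{r\rho_Nd+1}$, so this family has size $m$ if $c$ is small.

Let $\mathcal V$ be spanned by the restrictions of $g_1,\ldots,g_r$ to those coordinates. Within that coordinate space, take $\Pi=\Pi_{\mathcal V,\rho_N/\rho_D}$. By (17), Lemma A.2 applies with $W^0=\rho_NI$. ∎

**Proof of Corollary 5.2.** We compare with (2). If $a>\alpha\omega$, then $P$ attains $(2,\rho_D)$ for small enough $\rho_D$, contradicting Theorem 4.1(a). If $b>\omega$, then for some fixed small $\rho_N$ it attains $(\rho_N,\rho_D)$ for every $\rho_D$. This contradicts Lemma A.3(a) and (16). ∎

**Proof of Theorem 5.4.**

**(a)** Suppose a diagonal sequence follows the law. Repeat the proof of Lemma A.3(c) with $s=\rho_N/\rho_D$ and weights $q_j=\min(1,sp_j)$. Their mean tends to $\rho_N$ by Theorem 4.1(b), so we obtain (4).

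Conversely, let $f$ satisfy (4), and put $r=\#\{i:i^\alpha<\rho_D\}$. By conditioning and averaging over signs, we may assume that $f$ depends only on $z_1,\ldots,z_r$ and is even in each variable. Let $\Pi$ keep coordinate $j$ independently with probability $f(z^{(j)})$. Fourth-moment bounds give, almost surely,

$$
\operatorname{rank}(\Pi)/d\to\rho_N,\qquad(g_i^\top\Pi g_j)_{i,j\le r}\to\operatorname{diag}(\mathbb E[z_i^2f])\succ0.
$$

Lemma A.2 now applies.

For $1<\rho_D\le2^\alpha$ we have $r=1$. Among functions of mean $\rho_N$ with values in $[0,1]$, the indicator of $[-h,h]$ minimizes $\mathbb E[z_1^2f]$. The minimum is $\rho_N-2h\phi(h)$, and it equals $1$ when $\rho_N=1$.

**(b)** Let $p_i$ and $p'_j$ be the eigenvalues of $P_L$ and $P_R$ in decreasing order, and put $p=\rho_D/\rho_N$. Fix a small $\eta>0$ and let $i_0=\lceil\eta n\rceil$. By Theorem 4.1(b), the set

$$
\mathcal Y=\{(i,j):p_ip'_j\ge(1-\eta)p\}
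$$

has $(\rho_N+o(1))d$ elements, so it contains $(i_0,i_0)$. The same theorem gives $p_{i_0}p'_{i_0}\le(1+\eta)p$ eventually, because at least $\eta^2d$ eigenvalues of $P$ are at least $p_{i_0}p'_{i_0}$.

Let $i_1$ and $j_1$ be maximal with $(i_1,i_0),(i_0,j_1)\in\mathcal Y$. Every $(i,j)\in\mathcal Y$ with $i,j\ge i_0$ has $i\le i_1$ and $j\le j_1$. Therefore

$$
i_1j_1\ge(\rho_N-2\eta-o(1))d,\qquad p_{i_1}p'_{j_1}=\frac{(p_{i_1}p'_{i_0})(p_{i_0}p'_{j_1})}{p_{i_0}p'_{i_0}}\ge\frac{(1-\eta)^2}{1+\eta}\,p.
$$

Restrict $G_1$ to the top $i_1$ eigenvectors of $P_L$ and the top $j_1$ eigenvectors of $P_R$. By (15),

$$
1\ge g_1^\top Pg_1\ge p_{i_1}p'_{j_1}\big(\|G_1\|_F^2-(2n-i_1-j_1)\|G_1\|^2\big).
$$

Use $i_1+j_1\ge2\sqrt{i_1j_1}$ and $n\|G_1\|^2\le4+o(1)$. Letting $d\to\infty$ and then $\eta\to0$ gives $1\ge p\,(8\sqrt{\rho_N}-7)$.

**(c)** Take $U,V$ from the singular value decomposition of $G_1$. In the basis $U\otimes V$, the vector $g_1$ is supported on the $n$ diagonal positions. Put $\varepsilon=\rho_N2^{-\alpha}/4$.

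Let $\Pi$ keep a fraction $\rho_N+o(1)$ of the off-diagonal positions, together with the $\lceil\varepsilon n\rceil$ diagonal positions carrying the largest singular values. Then

$$
\varepsilon-o(1)\le g_1^\top\Pi g_1\le4\varepsilon+o(1).
$$

Lemma A.2 applies with $r=1$ and $\rho_D=2^\alpha$. ∎

**Proof of Theorem 5.3.**

**(a)** For the upper bound, combine Lemma A.3(b) with (16) and let $\theta\to0$. For the lower bound, apply Lemma A.2 with $r=0$ to a deterministic one-sided projection.

**(b)** We compute the boundary of $\mathcal A$. For $v>1$, let $r=\#\{i:i^\alpha<v\}$ and $\sigma_i^2=i^\alpha/v$. The log-density of $\gamma_v=\mathcal N(0,\operatorname{diag}(\sigma_i^2)_{i\le r})$ relative to $\gamma$ is

$$
\ell(z)=-\frac12\sum_{i\le r}\big[\log\sigma_i^2+(\sigma_i^{-2}-1)z_i^2\big].
$$

Under $\gamma_v$, its variance is $\frac12\sum_i(1-\sigma_i^2)^2\le r/2$. Its mean is

$$
J(v)=\frac12\sum_{i\le r}(\sigma_i^2-1-\log\sigma_i^2)\sim\frac{v^{1/\alpha}}2\int_0^1(x^\alpha-1-\alpha\log x)\,dx=\frac{\alpha^2}{2(\alpha+1)}\,v^{1/\alpha}
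$$

as $v\to\infty$.

Let $f$ witness $(u,v)\in\mathcal A$. Under the probability measure $f\gamma/u$, the second moment of $z_i$ is at most $\sigma_i^2$. Jensen's inequality and $f\le1$ give

$$
J(v)\le\mathbb E[\ell f/u]\le\log\mathbb E[e^\ell f/u]\le\log(1/u). \tag{18}
$$

By Lemma A.3(c) and (16), every attained pair satisfies $J((1-\theta)\rho_D)\le\log(1/(\theta\rho_N))$, where $J=0$ on $(0,1]$. Letting $\rho_N\to0$ and then $\theta\to0$ proves the upper bound.

For the lower bound, put $\ell_0=J(v)+r^{2/3}$ and $f=e^{\ell-\ell_0}\mathbf 1\{\ell\le\ell_0\}$. By Chebyshev's inequality, $q=\gamma_v(\ell\le\ell_0)\to1$ as $v\to\infty$. Moreover,

$$
\mathbb Ef=qe^{-\ell_0},\qquad\mathbb E[z_i^2f]\le\sigma_i^2e^{-\ell_0}.
$$

Thus $(qe^{-\ell_0},qv)\in\mathcal A$, with $\ell_0\sim J(v)$. Downward closure of $\mathcal A$ and Theorem 5.4(a) give the matching lower bound.

**(c)** The upper bound is Theorem 5.1. For the lower bound, it suffices to treat the Kronecker family. Put $r=\lfloor1/(4\rho_N)\rfloor$ and $\rho_D=(r+1)^\alpha\ge(4\rho_N)^{-\alpha}$. The case $r=0$ follows from (a). Otherwise $\rho_N\le1/(4r)$, so some $\zeta\in(0,1/(2r)]$ satisfies $\zeta(1-r\zeta)=\rho_N$.

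Let $\Pi_R$ keep the first $\lfloor\zeta n\rfloor$ columns. Let $\mathcal V\subset\mathbb R^n$ be spanned by those columns of $G_1,\ldots,G_r$. Almost surely, $\dim\mathcal V=r\lfloor\zeta n\rfloor\le n/2$. Set

$$
\Pi=\Pi_{\mathcal V,\rho_N/\rho_D}\otimes\Pi_R.
$$

Its normalized rank tends to $(1-r\zeta)\zeta=\rho_N$. By (17), for $i,j\le r$,

$$
\frac{\rho_D}{\rho_N}\,g_i^\top\Pi g_j=\langle G_i\Pi_R,G_j\Pi_R\rangle_F\to\zeta\,\delta_{ij}.
$$

Lemma A.2 completes the proof. ∎

### A.7 Proof of Proposition 5.5

Take $k=\lfloor(\rho_Nd)^\alpha/\rho_D\rfloor$. Let $K_j$ be the operator used at step $j$, and let $\bar P$ be the average of the first $k$ preconditioners. By convexity, $\bar P$ is stable and lies in the same family.

Fix $i$, and set $x_0=e_i$ and $x_j=(I-K_j)x_{j-1}$. Mode $i$ contributes $i^{-\alpha-\beta}\|x_k\|^2$ to the loss. Since $0\preceq K_j\preceq I$,

$$
\sum_j\|K_j^{1/2}x_{j-1}\|^2\le1-\|x_k\|^2,\qquad e_i=x_k+\sum_jK_jx_{j-1}.
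$$

Let $Q=[I,\sqrt2K_1^{1/2},\ldots,\sqrt2K_k^{1/2}]$. These two relations show that $e_i=Qx$ for some $x$ with $\|x\|^2\le(1+\|x_k\|^2)/2$. The least squared norm of a solution is $e_i^\top(QQ^\top)^{-1}e_i$. Hence

$$
\|x_k\|^2\ge2\big[(I+2kZ\bar PZ^\top)^{-1}\big]_{ii}-1.
$$

Let $\mu$ be a limit spectrum of $\bar P$, and put $t=2\rho_N^\alpha/\rho_D$ and $\tau=\tau_\mu(t)$. Apply Lemma A.1, absorbing the factor $2k/(td^\alpha)\to1$ into $\bar P$. Comparison with (13) gives

$$
F(1)\rho_N^{-\alpha\omega}\ge\int_0^\infty x^{-\alpha-\beta}\Big(\frac{x^\alpha-\tau}{x^\alpha+\tau}\Big)_+dx=c\,\tau^{-\omega}.
$$

Thus $\tau\ge c'\rho_N^\alpha$. For the value of $s$ in (6), we obtain

$$
u=\chi_\mu(s)=c_\alpha\tau^{1/\alpha}\ge c''\rho_N,\qquad v=u/s=\tau/t\ge c''\rho_D.
$$

Lemma A.3(b) now gives the one-sided bound. Lemma A.3(c) and (18) give the diagonal bound. ∎
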